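# Competition with Three-Tier Spectrum Access: A Short Proof and a Corrected Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Citizens Broadband Radio Service, firms buy information about spectrum availability before they compete for users. Ghosh and Berry model this as a duopoly with linear congestion, in which the license holder sends a fraction $\alpha$ of its traffic to the unlicensed band. Their main theorem concerns a vanishing unlicensed share of the bandwidth. It states that the license holder is a monopolist if $\alpha\le 1/2$, and that the firms buy from different sensing operators if $\alpha>1/2$ and fees are small. We give a short, self-contained treatment in pure strategies, with the total bandwidth and the population fixed. We prove the monopoly claim for all positive fees that leave the license holder a monopoly profit. We prove the second claim for $\alpha\ge 1/(2-r)$, where $r<1$ is the quality ratio of the operators. For $1/2<\alpha<1/(2-r)$ we show that it is false with positive fees and true if the inferior operator is free.

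## I. Introduction

The Citizens Broadband Radio Service (CBRS) opens a band to commercial use whenever its incumbents are silent. Part of the band is licensed and the rest is shared. A *spectrum access firm* (SA) learns when it may transmit from an *Environmental Sensing Capability operator* (ESC), and ESCs differ in quality. Can an SA without a license survive when little of the band is shared? Can it do so by choosing the worse ESC?

Ghosh and Berry [1] study these questions in a three-stage game. Their analysis leads up to Theorem 9, the one result their introduction cites by number, which we take as the main theorem. (Numbers refer to the arXiv version.) Its proof draws on their Theorems 2–5 and Lemmas 2–4. These compute prices separately for common and distinct ESCs, and for fully and partly served markets. We know of no other proof.

The bundling of licensed and unlicensed service in this model comes from Wang and Berry [2]. In a model without ESCs, they found a threshold on $\alpha$ above which the entrant earns nothing. They also used Debreu's theorem to obtain price equilibria, as we do. After rescaling, our pricing game is the linear differentiated duopoly studied by Singh and Vives [3]. Pricing a weaker rival out of that market is a standard idea; see Zanchettin [4].

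Three observations shorten the proof.

- If $\alpha>0$ and the unlicensed band is narrow, some users are unserved at *every* pair of prices. Fully served markets then play no role (Section III).
- All ESC selections give the same two-parameter pricing game. One $2\times2$ linear system decides whether the unlicensed SA can earn anything (Section IV).
- The license holder's first-stage incentives follow from one price that shuts its rival out. Its equilibrium revenues need not be computed (Section V).

The third observation also covers the license holder's deviations, which the proof of Theorem 9 in [1] does not examine.

The printed theorem cannot be proved in its entirety. With positive fees, the threshold in its second half is $1/(2-r)$ rather than $1/2$. The number $1/(2-r)$ already appears in [1], in the discussion after Theorem 5, but is not carried into Theorem 9. Our Theorem 2 proves the corrected statement and refutes the printed one on the remaining interval. As a separate complement, Theorem 3 reproves Theorem 8 of [1], on a vanishing licensed band with $\alpha<1$. No result of [1] is used.

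## II. System Model

We use the model of [1].

### A. SAs

A band of width $W$ has a licensed part $L>0$ and an unlicensed part $U=W-L>0$. SA 1 serves each of its users on the unlicensed part with probability $\alpha\in[0,1]$, and on the licensed part otherwise. SA 2 uses only the unlicensed part. SA $i$ charges $p_i\ge0$, serves a mass $\lambda_i$, and has revenue $R_i=p_i\lambda_i$. Put
$$\eta=U/L,\qquad c=\alpha^2+\eta(1-\alpha)^2 .$$

### B. ESCs

ESC $j\in\{A,B\}$ charges a fee $\tilde p_j\ge0$ and reports the band free with probability $q_j$, where $q_A>q_B>0$. Whenever $B$ reports it free, so does $A$. Put $r=q_B/q_A$.

An SA's profit is its revenue minus its fee. It may also stay out, a choice written $\phi$, with $q_\phi=\tilde p_\phi=0$ and no users. We write $q_i$ for the quality chosen by SA $i$, and $m=\min\{q_1,q_2\}$.

### C. User's Subscription Model

There is a mass $\Lambda>0$ of users, each valuing service at $v>0$. Congestion on a band is its load divided by its width. The expected payoffs from the two SAs are
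$$\Pi_1=q_1v-\frac{q_1c\lambda_1+m\alpha\lambda_2}{U}-p_1,\qquad
\Pi_2=q_2v-\frac{m\alpha\lambda_1+q_2\lambda_2}{U}-p_2. \tag{1}$$
Nonnegative loads with $\lambda_1+\lambda_2\le\Lambda$ form a *Wardrop equilibrium* if there is a $\sigma\ge0$ such that:

- $\Pi_i\le\sigma$ for each SA in the market, with equality if $\lambda_i>0$;
- $\sigma=0$ if $\lambda_1+\lambda_2<\Lambda$.

We rescale prices and loads by
$$s=\frac{p_1}{q_1v},\qquad t=\frac{p_2}{q_2v},\qquad x=\frac{c\lambda_1}{vU},\qquad y=\frac{\lambda_2}{vU},$$
and put $a=m\alpha/q_1$, $b=m\alpha/(q_2c)$ and $K=v^2U$. Then
$$\begin{aligned}
\Pi_1&=q_1v\,(1-s-x-ay), & R_1&=Kq_1\,sx/c,\\
\Pi_2&=q_2v\,(1-t-y-bx), & R_2&=Kq_2\,ty .
\end{aligned}\tag{2}$$
Terms belonging to an absent SA are dropped.

### D. Multi-Stage Market Equilibrium

The SAs first choose simultaneously from $\{A,B,\phi\}$. They then set prices simultaneously, and the users settle into a Wardrop equilibrium. A pair $(j_1,j_2)$ is an *equilibrium profile* if it is the first-stage choice in some pure subgame-perfect equilibrium.

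Throughout, $W,\Lambda,v,q_A,q_B$ and $\alpha$ are fixed while $\eta$ varies. In particular $U=W\eta/(1+\eta)\to0$ as $\eta\to0$.

## III. Monopoly Scenario

A lone SA maximizes a continuous revenue over $[0,q_iv]$, so it has an optimal price.

Whether or not a rival is present, an SA with users must give them a nonnegative payoff. By (2), $x>0$ forces $s+x\le1$, and $y>0$ forces $t+y\le1$. Hence, in every subgame and at all prices,
$$x,y\le1,\qquad R_1\le\frac{Kq_1}{4c},\qquad R_2\le\frac{Kq_2}{4}. \tag{3}$$
It follows that some users are always unserved if
$$vU(1+1/c)<\Lambda. \tag{4}$$
For $\alpha>0$, condition (4) holds for all small $\eta$, because $c\ge\alpha^2$ and $U\to0$.

## IV. Both SAs Obtain Information

### A. Third Stage Equilibrium

Assume (4). Then $\sigma=0$, and the Wardrop equilibria are exactly the solutions of
$$x=(1-s-ay)^+,\qquad y=(1-t-bx)^+. \tag{5}$$
We have $a\le1$. Also $ab=m^2\alpha^2/(q_1q_2c)<1$, unless $\alpha=1$ and the SAs share an ESC.

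Suppose $ab<1$. Eliminating $y$ gives
$$x=\big(\min\{1-s,\ 1-s-a(1-t)+abx\}\big)^+.$$
Every branch has slope below one in $x$, so the unique solution is
$$x=\left(\min\left\{1-s,\ \frac{1-s-a(1-t)}{1-ab}\right\}\right)^{+}, \tag{6}$$
and symmetrically for $y$. Substitution in (5) shows how SA 1 can shut out its rival:
$$\text{if } z\le 1\text{ and } bz\ge1,\text{ then } s=1-z \text{ gives } (x,y)=(z,0)\text{ for every } t\ge0. \tag{7}$$

### B. Second Stage Equilibrium

The first result ensures that every first-stage choice has a continuation. The proofs of all numbered results are in the Appendix.

**Lemma 1.** *If (4) holds or $c>\alpha$, every subgame with both SAs has a pure price equilibrium. If (4) holds, $\alpha=1$ and the SAs share an ESC, zero prices are an equilibrium.*

**Theorem 1.** *Assume (4) and $ab<1$. SA 2 has positive revenue in some price equilibrium if and only if $b(1+a)<2$.*

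For $\alpha>0$ put $\kappa=c/\alpha$. Then $\kappa\ge\alpha$, strictly if $\alpha<1$, and $\kappa\to\alpha$ as $\eta\to0$. The criterion reads as follows.

| Profile | $a$ | $b$ | SA 2 can earn revenue if and only if |
|---|---|---|---|
| $(A,A)$, $(B,B)$ | $\alpha$ | $1/\kappa$ | $1+\alpha<2\kappa$ |
| $(A,B)$ | $r\alpha$ | $1/\kappa$ | $1+r\alpha<2\kappa$ |
| $(B,A)$ | $\alpha$ | $r/\kappa$ | $r(1+\alpha)<2\kappa$ |

Apart from boundary cases, these are the three conditions on $\eta$ derived separately in Theorems 4–6 of [1].

## V. First Stage Decision

Theorem 9 of [1] makes two claims as $\eta\to0$. For $0\le\alpha\le1/2$, only SA 1 buys information. For $\alpha>1/2$ and small enough fees $\tilde p_A>\tilde p_B$, the profile $(A,B)$ is an equilibrium.

Call $j\in\{A,B,\phi\}$ a *monopoly choice* if it maximizes SA 1's profit when SA 2 is out. Put
$$\alpha^*=\frac1{2-r}\in\left(\tfrac12,1\right).$$

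**Theorem 2.** *Each of the following holds for all sufficiently small $\eta$. The bound on $\eta$ is independent of the fees unless $\alpha=0$.*

*(a) Let $0\le\alpha\le1/2$ and let both fees be positive. The equilibrium profiles are exactly the pairs $(j,\phi)$ with $j$ a monopoly choice. In particular, if SA 1 can make a positive profit when alone, it is a monopolist in every equilibrium.*

*(b) Let $\alpha>1/2$. There are $\varepsilon_A>0$ and $\varepsilon_B\ge0$, depending on $\eta$, such that $(A,B)$ is an equilibrium profile whenever $\tilde p_A\le\varepsilon_A$ and $\tilde p_B\le\varepsilon_B$. If $\alpha\ge\alpha^*$, one can take $\varepsilon_B>0$.*

*(c) Let $1/2<\alpha<\alpha^*$. If $\tilde p_B>0$, then $(A,B)$ is not an equilibrium profile.*

Intuitively, when $\alpha\le1/2$, any ESC that would pay for itself in SA 2's hands is worth even more to SA 1. Once SA 1 buys it, SA 2 is shut out. When $\alpha\ge\alpha^*$, SA 2 survives by buying the inferior information, which makes its service different enough from that of SA 1.

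Part (c) shows that (b) cannot be extended to positive fees below $\alpha^*$. The other qualifications are also necessary.

- If $\alpha>0$ and positive fees stay fixed as $\eta\to0$, both bounds in (3) tend to zero and nobody enters. So a monopoly needs an affordable ESC, and the fee bounds in (b) must depend on $\eta$.
- If $\alpha=0$ and $\Lambda>vW$, then (4) holds and $a=b=0$. SA 2 earns $Kq_j/4$ with ESC $j$, and enters if the fee is lower. So for $\alpha=0$ the bound on $\eta$ must depend on the fees.

We also record the opposite limit, which is Theorem 8 of [1]. Theorem 2 does not rely on it.

**Theorem 3.** *Let $\alpha<1$. For every sufficiently large $\eta$ there is an $\varepsilon>0$ such that $(A,A)$ is an equilibrium profile whenever $\tilde p_A\le\varepsilon$.*

## VI. Numerical Evaluation

The failure in Theorem 2(c) occurs at the values used in [1]: $W=150$, $v=10$, $q_A=0.6$ and $q_B=0.4$. Here $\alpha^*=3/4$.

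Take $\Lambda=400$, $\alpha=0.6$ and any $U\le10$. Condition (4) holds, since $vU(1+1/c)\le100(1+1/0.36)<400$. Moreover $\eta\le1/14$, so
$$2\kappa=1.2+\tfrac{8}{15}\eta\le\tfrac{26}{21}<1.4=1+r\alpha .$$
SA 2 therefore earns nothing at $(A,B)$, and prefers to stay out at any positive fee.

## VII. Conclusion

For a narrow unlicensed band, the ESC selection theorem of [1] reduces to one inequality for SA 2 and one exclusionary price for SA 1. With small positive fees, the profile in which SA 1 buys the better information and SA 2 the worse is an equilibrium exactly when $\alpha\ge1/(2-r)$. The closer the two ESCs are in quality, the larger $\alpha$ must be.

## Appendix

### A. Proof of Lemma 1

Suppose first that (4) holds, $\alpha=1$ and the ESC is shared. Then $a=b=1$, and (5) is solved by giving the load $(1-\min\{s,t\})^+$ to a cheapest SA. At zero prices, an SA that raises its price has no users. So zero prices are an equilibrium.

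In the other cases we use the Debreu–Fan–Glicksberg theorem [5, Theorem 1.2]. It says that a game with finitely many players has a pure Nash equilibrium if the strategy sets are nonempty compact convex subsets of Euclidean space, and each payoff is continuous and quasi-concave in the player's own strategy.

It suffices to show that each $\lambda_i$ is the positive part of a minimum of finitely many affine functions of the prices, each nonincreasing in $p_i$. Then $p_i\lambda_i$ is continuous, and in $p_i$ it is the positive part of a concave function, hence quasi-concave. The theorem applies on $[0,q_1v]\times[0,q_2v]$, and higher prices earn nothing.

Under (4), the required form is (6).

Now let $c>\alpha$, which forces $\alpha<1$. (Theorem 2 needs this case only for $\alpha=0$.) With $k$ the rival of $i$, write (1) as $\Pi_i=h_i-g_i\lambda_i-e\lambda_k$. Here $h_i=q_iv-p_i$ and $g_1,g_2>e\ge0$. Put $\ell=(h_k-e\lambda_i)/g_k$. Given $\lambda_i<\Lambda$, the Wardrop conditions not involving $\Pi_i$ are equivalent to
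$$\lambda_k=\min\{\ell^+,\Lambda-\lambda_i\},\qquad \sigma=g_k(\ell+\lambda_i-\Lambda)^+. \tag{8}$$
With these values, $\Pi_i-\sigma$ equals
$$G(\lambda_i)=h_i-g_i\lambda_i-e\ell^+-(g_k-e)(\ell+\lambda_i-\Lambda)^+ .$$
The remaining condition is $G(\lambda_i)\le0$, with equality if $\lambda_i>0$. Also, $\lambda_i=\Lambda$ is an equilibrium exactly when $G(\Lambda)\ge0$.

The function $G$ is a minimum of four affine functions of $(\lambda_i,p_1,p_2)$. Each has slope $-1$ in $p_i$, and slope at most $-g_i+e^2/g_k<0$ in $\lambda_i$. So $\lambda_i$ is the least of their four zeros, clipped to $[0,\Lambda]$. This has the required form. ∎

### B. Proof of Theorem 1

Take a price equilibrium with $ty>0$. Then $a(1-t)<1$, so by (6) a small positive price brings SA 1 positive revenue. Hence $sx>0$ too.

The loads are continuous in the prices, so near this equilibrium both are positive and (5) is linear. The first-order conditions are
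$$2s=1-a(1-t),\qquad 2t=1-b(1-s),$$
whose unique solution is
$$s=\frac{2-a-ab}{4-ab},\qquad t=\frac{2-b-ab}{4-ab}. \tag{9}$$
Since $t>0$, we get $b(1+a)<2$.

Conversely, let $b(1+a)<2$. Both prices in (9) are then positive, and $x=s/(1-ab)$, $y=t/(1-ab)$ solve (5). By (6), a deviation to $s'$ gives SA 1 a load $x'$ with
$$s'x'\le\frac{s'(2s-s')^+}{1-ab}\le\frac{s^2}{1-ab}=sx .$$
The same holds for SA 2. So (9) is an equilibrium with $ty>0$. ∎

### C. Proof of Theorem 2

If $\alpha=0$, then $c>\alpha$. If $\alpha>0$, take $\eta$ small enough for (4). In either case Lemma 1 gives every subgame an equilibrium.

**Part (a).** Let $\alpha=0$. For small $\eta$ we have $Kq_j/4<\tilde p_j$ for both ESCs. By (3), staying out is strictly dominant for SA 2, and the claim follows.

Let $0<\alpha\le1/2$. We have $2\kappa\to2\alpha\le\frac23(1+\alpha)\le1$. So for small $\eta$ the first two conditions in the table fail, and the third fails if $r>2/3$. Thus SA 2 can have positive equilibrium revenue only if
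$$q_1\le\tfrac23q_2, \tag{10}$$
which includes the case where SA 1 is out.

Put $z=\max\{1/2,\kappa\}$, so that $z\to1/2$. For small $\eta$,
$$\frac{z(1-z)-1/6}{c}>\frac14, \tag{11}$$
because the left side tends to $1/(12\alpha^2)\ge1/3$.

Suppose that SA 2 covers its fee in a price equilibrium at $(j_1,j)$, where $j\in\{A,B\}$. By (3), $\tilde p_j\le Kq_j/4$. Compare two choices for SA 1.

- With $j_1$, its revenue is at most $Kq_j/(6c)$, by (3) and (10).
- With $j$ and $s=1-z$, its revenue is $Kq_jz(1-z)/c$, by (7).

Both statements remain true if SA 2 is out. By (11) the difference exceeds $Kq_j/4\ge\tilde p_j$. Hence SA 1 strictly prefers $j$ to $j_1$, both when SA 2 uses $j$ and when SA 2 is out.

The first preference shows that SA 2 enters in no equilibrium. Every equilibrium profile is therefore $(j_1,\phi)$ with $j_1$ a monopoly choice. The second preference shows that SA 2 cannot cover either fee against a monopoly choice. So every such pair is an equilibrium profile.

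**Part (b).** Fix a price equilibrium in every subgame, and write $R_i(j_1,j_2)$ for its revenues. Choose zero prices if $\alpha=1$ and the ESC is shared. At $(A,B)$, choose an equilibrium with $R_2>0$ if there is one. We claim that for small $\eta$,
$$R_2(A,A)=0,\qquad R_1(B,B)\le rR_1(A,B). \tag{12}$$

For $\alpha=1$ this is immediate. For $\alpha<1$ we have $2\kappa\to2\alpha<1+\alpha$, so SA 2 earns nothing with a shared ESC.

Let $s=1-z$ be SA 1's price at $(B,B)$. Against it $y=0$ for every $t>0$, since otherwise SA 2 would deviate. By (5), this forces $bz\ge1$. The value of $b$ is the same at $(B,B)$ and $(A,B)$. So (7) gives
$$R_1(B,B)=Kq_Bz(1-z)/c,\qquad R_1(A,B)\ge Kq_Az(1-z)/c,$$
which proves (12).

Set
$$\varepsilon_A=(1-r)R_1(A,B),\qquad \varepsilon_B=R_2(A,B).$$
At $(A,B)$ we have $a<1$, and by (6) any $s\in(0,1-a)$ earns positive revenue. Thus $\varepsilon_A>0$.

Let $\tilde p_A\le\varepsilon_A$ and $\tilde p_B\le\varepsilon_B$. SA 1's profit at $(A,B)$ is at least $rR_1(A,B)\ge R_1(B,B)\ge0$, so neither $B$ nor $\phi$ is better. SA 2's profit is nonnegative, while $A$ and $\phi$ give it at most zero. Hence $(A,B)$ is an equilibrium profile.

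Finally, let $\alpha\ge\alpha^*$. Then $1+r\alpha\le2\alpha\le2\kappa$. The first inequality is strict if $\alpha=1$, and the second is strict otherwise. By the table, $\varepsilon_B>0$.

**Part (c).** Here $2\kappa\to2\alpha<1+r\alpha$. For small $\eta$, SA 2 earns nothing in any price equilibrium at $(A,B)$. It gains $\tilde p_B>0$ by staying out. ∎

### D. Proof of Theorem 3

As $\eta\to\infty$ we have $c\to\infty$ and $U\to W$, so Lemma 1 applies. Fix a price equilibrium in every subgame, and consider those with both SAs.

By (3), $\lambda_1\le vU/c\to0$. Put $M=\Lambda/(vW)$. Equation (8) with $i=1$ gives, uniformly in the prices,
$$y=\min\{(1-t)^+,M\}+o(1),\qquad \sigma=q_2v(1-t-M)^++o(1).$$
Prices above $q_iv$ earn nothing. On $[0,1]$, the function $t\min\{1-t,M\}$ has the unique maximizer $t^*=1-y^*$, where $y^*=\min\{1/2,M\}$. So in equilibrium $t\to t^*$ and $ty\to t^*y^*>0$.

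With $t$ held at its equilibrium value, $y\to y^*$ and $\sigma\to0$ uniformly in $s$. The Wardrop condition for SA 1 is $x=(1-s-ay-\sigma/(q_1v))^+$. Its optimal $sx$ therefore tends to $(1-ay^*)^2/4>0$.

When SA 2 uses $A$, we have $a=\alpha$ for either ESC of SA 1. By (2),
$$\frac{R_1(B,A)}{R_1(A,A)}\to r,\qquad \frac{R_2(A,B)}{R_2(A,A)}\to r .$$
Hence, for large $\eta$,
$$\varepsilon=\min\{R_1(A,A)-R_1(B,A),\ R_2(A,A)-R_2(A,B)\}>0 .$$
If $\tilde p_A\le\varepsilon$, neither SA gains by moving from $A$ to $B$ or to $\phi$. ∎
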